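# Missing Redundant Features can Make Linear Prediction Hard Even When No Information is Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Features often go missing, and redundancy is the usual protection: if the data lie in a subspace, the remaining features determine the missing ones. Suppose every missingness pattern keeps a $\lambda$ fraction of the length of every vector in an unknown subspace of $\mathbb R^d$. Hazan, Livni and Mansour (2015) showed that one can then predict within $\varepsilon$ of the best linear model on the complete data, using $d^{O(\lambda^{-1}\log(1/\lambda\varepsilon))}$ examples and time. We show that the exponential dependence is necessary, and we find the optimal exponent. We give an efficient online algorithm that needs $\nu^{(1+o(1))\kappa}$ examples, where $\kappa=\ln(1/\lambda\varepsilon)/(4\lambda)$, the parameter $\nu\le d$ is rank times coherence, and $o(1)$ vanishes as $\lambda\to0$. Under the standard noisy XOR hypothesis, every efficient learner needs $\nu^{(1-o(1))\kappa}$ examples. Unconditionally, no guarantee based on a kernel norm can beat $\nu^{(2-o(1))\kappa}$. We also prove hardness for constant rank, for noiseless labels, and for every fixed $\lambda<1$.

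## 1 Introduction

Learning systems rarely see all of their features. A patient takes only some tests, and a user rates only some items. The choice of what is missing may depend on the missing values themselves. A common remedy is to assume that all features are linear functions of a few core features, so that the ones that are removed are redundant (Goldberg et al., 2010; Hazan et al., 2015).

Previous work gives one negative and one positive result. (i) Completing a low-rank matrix is computationally hard (Hardt et al., 2014). (ii) Prediction does not require completion: Hazan et al. (2015) give a kernel method that competes with the best linear model on the complete data. Its cost is exponential in $1/\lambda$, where $\lambda$ measures how stably the kept features determine the others. Even for fixed $\lambda$, it is not polynomial in $d$ and $1/\varepsilon$ jointly. The hardness in (i) does not apply to methods like (ii), and we know of no lower bound that does. This leaves the following question open:

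*What does it cost an efficient learner to lose features that carry no additional information?*

Our construction resembles an example of Khani and Liang (2020). They add a redundant feature $s=\beta^\top z$ to a minimum-norm regression on core features $z$. The feature carries no information, yet it passes weight to directions that the data never show, with a sign that depends on the hidden vector $\beta$. They use this to explain changes in accuracy. We chain many such features together, so that the hidden signs multiply.

| Features kept | Values seen | Implied $z_1$ | Implied target $z_2$ |
|---|---|---|---|
| $z_0,\ s_1^+,\ s_2^+$ | $1,0,0$ | $\sigma_1/2$ | $\sigma_1\sigma_2/4$ |
| $z_0,\ s_1^-,\ s_2^+$ | $1,0,0$ | $-\sigma_1/2$ | $-\sigma_1\sigma_2/4$ |
| $z_0,\ s_1^-,\ s_2^-$ | $1,0,0$ | $-\sigma_1/2$ | $\sigma_1\sigma_2/4$ |

**Table 1.** The core features are $z_0,z_1,z_2$, and $\sigma_1,\sigma_2$ are hidden signs. The complete data consist of $z_0$ and $s_j^\pm=z_j\mp\frac12\sigma_jz_{j-1}$ for $j=1,2$. The target $z_2=(s_2^++s_2^-)/2$ is linear in the complete data. One feature of each pair is removed.

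Table 1 shows a chain of length two. In every row the kept features determine the removed ones. However, their values are always the same, and the target is a parity of the choices of what was kept. Each link shrinks the target by a fixed factor. We show that the factor can be about $1-2\lambda$, so a chain of length about $2\kappa$ still matters at accuracy $\varepsilon$, where

$$\kappa=\frac{\ln(1/(\lambda\varepsilon))}{4\lambda}.$$

Proposition 1 turns this example into a general embedding, from which we derive several lower bounds. Proposition 2 shows that hardness remains when the removed features hold an arbitrarily small share of the energy. Finally, Proposition 3 gives an algorithm that matches the lower bound, including the leading constant of the exponent. Table 2 summarizes the results.

| Setting | Result | Assumption |
|---|---|---|
| Hazan et al. (2015) | $d^{O(\kappa)}$ examples and time | none |
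| Proposition 3 | $\nu^{(1+o(1))\kappa}$ examples, efficient | none |
| Any efficient learner | $\nu^{(1-o(1))\kappa}$ examples needed | noisy XOR |
| Any kernel | squared norm $\nu^{(2-o(1))\kappa}$ needed | none |
| Rank $O(\kappa)$ | statistical query complexity $d^{\Omega(\kappa)}$ | none |
| Noiseless labels | no $\mathrm{poly}(d,1/\lambda)$ algorithm | weak pseudorandom functions in $\mathrm{NC}^1$ |
| Any fixed $\lambda<1$, $\varepsilon=1/\mathrm{poly}(d)$ | statistical query complexity $d^{\Omega(\log d)}$ | none |

**Table 2.** Summary of results. In the rows involving $\kappa$, the parameters $\lambda,\varepsilon$ are fixed while the dimension grows, and $o(1)$ refers to $\lambda\to0$.

## 2 Setup

We use the model of Hazan et al. (2015). The complete data $x$ lie in an unknown subspace $E\subseteq\mathbb R^d$ of dimension $k\ge1$. A *pattern* $o\subseteq[d]$ is the set of kept coordinates, which we identify with its indicator vector. Let $P_o$ set the other coordinates to zero. The learner sees $o$, the vector $\bar x=P_ox$, and a label $y$.

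An example is **$\lambda$-regular** if $x\in E$, $\|\bar x\|\le1$, and

$$\|P_ox'\|\ge\lambda\|x'\|\qquad\text{for all }x'\in E. \tag{1}$$

Apart from regularity, the joint distribution of $(x,o,y)$ is arbitrary. Let the loss $\ell(\hat y,y)$ be convex and 1-Lipschitz in $\hat y$. We compare two models:

- **Full model:** a linear predictor $w^\top x$ with $\|w\|\le1$, which sees the complete data.
- **Learned model:** an arbitrary function $g(o,\bar x)$, which sees only what is kept.

A learner *succeeds* if, with probability at least $2/3$ over independent examples, its output satisfies

$$\mathbb E\,\ell(g(o,\bar x),y)\le\min_{\|w\|\le1}\mathbb E\,\ell(w^\top x,y)+\varepsilon. \tag{2}$$

Running time includes the time to evaluate $g$. Our upper bound holds for every such loss. Our lower bounds use the hinge loss $\max(0,1-y\hat y)$ with $y=\pm1$.

The learner is given a number $\nu\ge d\max_i\|P_Ee_i\|^2$, where $P_E$ is the projection onto $E$. Necessarily $\nu\ge k$. The choice $\nu=d$ is always valid, and $\nu=O(k)$ is valid for incoherent subspaces.

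Unless stated otherwise, $0<\lambda\le1/2$ and $0<\varepsilon\le1/4$. Define

$$r=\frac{\sqrt{1-\lambda^2}-\lambda}{\sqrt{1-\lambda^2}+\lambda},\qquad
K^\star=\left\lfloor\frac{\ln(1/(32\lambda\varepsilon))}{\ln(1/r)}\right\rfloor,\qquad
h=\left\lceil\frac{\ln(4/(\lambda\varepsilon))}{4\lambda}\right\rceil .$$

Since $\ln(1/r)=2\lambda+O(\lambda^3)$, we have, uniformly in $\varepsilon$ as $\lambda\to0$,

$$K^\star/2=(1-o(1))\kappa,\qquad h=(1+o(1))\kappa. \tag{3}$$

## 3 How Hard is Prediction After Redundant Features are Removed?

To extend Table 1, we replace each core feature by a block of $n$ features and each hidden sign by an orthogonal matrix.

A **program** of width $n$ and length $K\ge1$ consists of orthogonal matrices $O_1,\dots,O_K\in\mathbb R^{n\times n}$ and a unit vector $v$. Its input is $t=(u,D_1,\dots,D_K)$, where $u$ is a unit vector and each $D_j$ is a diagonal matrix of signs. Its value is

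$$f(t)=v^\top D_KO_K\cdots D_1O_1u .$$

The next proposition is our main tool. It hides any program in a subspace.

**Proposition 1.** *Fix $n,K,\lambda$ and $0\le\alpha\le r^K/(8\lambda)$. There is an efficiently computable map $t\mapsto(o(t),\bar x(t))$, in dimension $d=O(n(K+1/\lambda))$, with the following property. For every program $f$ of width $n$ and length $K$, there are a subspace $E$ of dimension at least $d/2$ and a vector $w$ with $\|w\|\le1$ such that, for every input $t$:*

1. *$(o(t),\bar x(t))$ is the visible part of a $\lambda$-regular example $x(t)\in E$;*
2. *$w^\top x(t)=\alpha f(t)$.*

The visible part does not depend on the program, so unlabeled data reveal nothing about it. For $K=K^\star$ we may take $\alpha=4\varepsilon$.

One step of a program can shift an index in $[n]$ by an amount given in the input, and look up a hidden sign. Hence $K$ steps can multiply $K$ hidden signs. This connects the problem to the following standard assumption (Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015).

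**Hypothesis 1 (noisy XOR).** *Fix $K\ge3$ and $\delta>0$. Draw $\sigma\in\{\pm1\}^n$ uniformly, and draw $n^{K/2-\delta}$ uniform tuples $(i_1,\dots,i_K)\in[n]^K$. Label each by $\sigma_{i_1}\cdots\sigma_{i_K}$, flipped independently with probability $1/4$. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from uniform ones.*

**Corollary 1.** *Assume Hypothesis 1. Fix $\delta>0$ and $\lambda,\varepsilon$ with $K^\star\ge3$. No learner running in time polynomial in $d$ succeeds with $O(\nu^{K^\star/2-\delta})$ examples. This holds even on instances with $\nu\le2k$ and $k\le d^{0.01}$.*

The degree of the polynomial may depend arbitrarily on $\lambda$ and $\varepsilon$. The obstacle is purely computational: exhaustive search over $\sigma$ learns these instances from $O(k)$ examples.

### 3.1 Kernels, Low Rank and Clean Labels are not Enough

The method of Hazan et al. (2015) embeds $(o,\bar x)$ in a Hilbert space and learns over a ball. For features of norm at most 1 and a ball of radius $R$, the resulting guarantee asks for order $R^2/\varepsilon^2$ examples. No choice of embedding brings this down to the exponent of Corollary 1.

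**Corollary 2 (Kernels are not enough).** *Fix $\lambda,\varepsilon$ with $K^\star\ge1$. Let $\phi(o,\bar x)$ be any map into the unit ball of a Hilbert space. Suppose that on every XOR instance from the proof of Corollary 1, some predictor $\langle a,\phi\rangle$ with $\|a\|\le R$ satisfies (2). Then $R^2=\Omega(\nu^{K^\star})$.*

Next we ask whether small rank helps when the subspace is coherent. A *statistical query* (SQ) learner asks for expectations of $[-1,1]$-valued functions of $(o,\bar x,y)$, and receives answers with additive error at most $\tau$.

**Corollary 3 (Low rank is not enough).** *Fix $\lambda,\varepsilon$ with $K^\star\ge1$. Suppose an SQ learner makes $Q$ queries of tolerance $\tau$ and succeeds on all instances of rank $O(K^\star+1/\lambda)$. Then $Q/\tau^2=\Omega(d^{K^\star})$.*

These instances have noisy labels. Noise is not needed to rule out polynomial dependence on $1/\lambda$. A *weak pseudorandom function* is a keyed function whose values on uniform inputs cannot be efficiently distinguished from random labels. Such functions exist in $\mathrm{NC}^1$ if, for example, factoring Blum integers is hard (Naor and Reingold, 2004).

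**Corollary 4 (Clean labels are not enough).** *If weak pseudorandom functions exist in $\mathrm{NC}^1$, no learner succeeds with $\varepsilon=1/4$ in time $\mathrm{poly}(d,1/\lambda)$. This holds even when $y=w^\top x\in\{\pm1\}$ exactly, with $\|w\|\le1$.*

### 3.2 Removing very little

The chain in Table 1 removes one feature from each pair. No construction with identical visible values can work for $\lambda^2>1/2$. Indeed, suppose two regular examples have the same $\bar x$. Their difference lies in $E$ and is supported on the two removed sets. Each set holds less than half the energy of any nonzero vector in $E$, so the difference is zero.

One might therefore hope for a polynomial algorithm when $\lambda$ is close to 1. A different chain, which removes one feature from each large group, rules this out for SQ learners.

**Proposition 2.** *For every fixed $\lambda<1$ there is a constant $C$ such that, for $\varepsilon=d^{-C}$, every successful SQ learner has $Q/\tau^2\ge d^{\Omega(\log d)}$.*

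The proof is a reduction from learning noisy parities of $\log_2n$ out of $n$ bits. It therefore also rules out all $\mathrm{poly}(d,1/\varepsilon)$ algorithms, unless such parities can be weakly learned in polynomial time.

## 4 Learning with Rank-One Updates

We now give the matching algorithm. Let the columns of $U$ be an orthonormal basis of $E$, and let $A=U^\top P_oU$. The full model can be rewritten without the removed features:

$$w^\top x=(U^\top w)^\top A^{-1}U^\top\bar x .$$

Following Hazan et al. (2015), we replace $A^{-1}$ by a polynomial. This gives a predictor of degree $2h$ in $(o,\bar x)$. By Corollary 2, treating it as a vector in a Hilbert space is too expensive. We instead write it as a difference of two positive semidefinite quadratic forms in features of degree $h$. Both forms are bounded on regular examples by a number that does not depend on $\nu$ or $d$.

Set

$$\tilde o=\big(1,\sqrt{\nu/d}\;o\big),\qquad
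\Phi=\frac{\tilde o^{\otimes(h-1)}\otimes(\tilde o,\sqrt\nu\,\bar x)}{(1+2\nu)^{h/2}},\qquad
B=\frac{25h}{\lambda^2},\qquad \eta=\frac{\varepsilon}{8B^2}.$$

Then $\|\Phi\|\le1$. The algorithm starts from $W_+=W_-=I$ and handles each example as follows.

1. **Cap.** For each sign, compute $q_\pm=\Phi^\top W_\pm\Phi$. If $q_\pm>B$, add $(1/B-1/q_\pm)\Phi\Phi^\top$ to $W_\pm^{-1}$, which makes $q_\pm=B$.
2. **Predict** $\hat y=q_+-q_-$.
3. **Update.** Let $\gamma\in[-1,1]$ be a subgradient of $\ell(\cdot,y)$ at $\hat y$. Add $\pm\eta\gamma\,\Phi\Phi^\top$ to $W_\pm^{-1}$.

**Proposition 3.** *For every sequence of $m$ examples that are $\lambda$-regular for a common subspace, and every $\|w\|\le1$,*

$$\sum_{t=1}^m\big[\ell(\hat y_t,y_t)-\ell(w^\top x_t,y_t)\big]\le\frac34\,\varepsilon m+\frac{8B^3(147\nu)^h}{\varepsilon}.$$

*The algorithm runs in time $\mathrm{poly}(m,d,h)$. On independent examples, the average of its predictors succeeds with $m=O\big(B^3(147\nu)^h/\varepsilon^2\big)$.*

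For incoherent subspaces, the number of examples does not depend on the ambient dimension. For $\lambda>1/2$ we run the algorithm with $\lambda=1/2$. It then takes time $d^{O(\log(1/\varepsilon))}$, which is of the same form as the bound in Proposition 2.

Combining Corollary 1, Proposition 3 and (3) answers the question in the introduction.

**Corollary 5.** *Assume Hypothesis 1. Let $e(\lambda,\varepsilon)$ be the infimum of the exponents $e$ for which a learner succeeds with $O(\nu^e)$ examples in time polynomial in $d$. If $K^\star\ge3$, then $K^\star/2\le e(\lambda,\varepsilon)\le h$. In particular, uniformly in $\varepsilon\le1/4$ as $\lambda\to0$,*

$$e(\lambda,\varepsilon)=(1+o(1))\,\frac{\ln(1/(\lambda\varepsilon))}{4\lambda}.$$

## 5 Related work and discussion

**Redundant and missing features.** Khani and Liang (2020) study the statistical effect of removing a redundant feature from every example. We let the removed features vary across examples and study the computational effect. The closest work is Hazan et al. (2015). The model, the use of improper learning, and the polynomial approximation of the inverse are theirs. Le Morvan et al. (2020) use a similar series to design neural networks for missing data. For recent work on erased and partially missing features, see arXiv:2612.39885 and arXiv:2612.36050.

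**Computational lower bounds.** Encoding a product of unitary matrices in a well-conditioned linear system with geometric decay is due to Harrow et al. (2009). Selecting vectors by input bits is the idea behind span programs (Reichardt, 2009), and reading an index with one layer of signs is due to Bernstein and Vazirani (1997). Proposition 1 realizes these devices through missingness, under condition (1), without revealing the subspace and with the asymptotically optimal decay. Daniely et al. (2013) and Barak and Moitra (2016) derive tradeoffs between time and examples from random constraint satisfaction. The SQ argument for parities is that of Kearns (1998) and Blum et al. (1994).

**Online matrix prediction.** Hazan et al. (2012) learn matrices by writing them as differences of positive semidefinite matrices with bounded diagonals. Log-determinant updates appear in Davis et al. (2007) and Christiano (2014). Halving an exponent by unfolding a tensor into a matrix is familiar from tensor completion. What is new in Proposition 3 is a bounded factorization of the missing-data predictor, which makes these tools apply under arbitrary patterns.

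## 6 Conclusion

We showed that removing features can make linear prediction hard even when the kept features determine them stably. The exponential cost in the algorithm of Hazan et al. (2015) is inherent, and a new algorithm attains the optimal exponent, which kernel norm bounds miss by a factor of two.

The lower bounds for general algorithms rest on average-case assumptions, while those for kernels and SQ learners are unconditional. The leading constant is determined only as $\lambda\to0$. The exact exponent at a fixed $\lambda$, especially for $\lambda^2>1/2$, remains open.

## A Missing proofs

### Proof of Proposition 1

The definition of $r$ gives

$$\frac{1-r}{1+r}=\frac{\lambda}{\sqrt{1-\lambda^2}},\qquad \lambda\le1-r\le2\lambda .$$

Let $p=\lceil1/(1-r)\rceil$. Add $p-1$ idle steps, with $O_j=D_j=I$, both before and after the program. Number all the steps $1,\dots,L$, where $L=K+2p-2$.

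*The subspace.* The core features are $z=(z_0,\dots,z_L)$ with $z_j\in\mathbb R^n$. The complete data consist of $z_0$ and the vectors

$$s_j^\pm=z_j\mp rO_jz_{j-1},\qquad j=1,\dots,L .$$

Let $E$ be the image of this injective linear map. Then $d=n(2L+1)$ and $k=n(L+1)\ge d/2$.

*The pattern.* On input $t$, keep all of $z_0$. For each $j$ and $a\in[n]$, keep coordinate $a$ of $s_j^+$ if $(D_j)_{aa}=1$, and of $s_j^-$ otherwise.

Define $J$ by $(Jz)_0=0$ and $(Jz)_j=D_jO_jz_{j-1}$, so that $\|J\|\le1$. Consider any $z$, with image $x'\in E$. The kept coordinates form $z-rJz$, which has norm at least $(1-r)\|z\|$. The removed coordinates form part of $z+rJz$, which has norm at most $(1+r)\|z\|$. Therefore

$$\|x'\|^2\le\Big(1+\frac{(1+r)^2}{(1-r)^2}\Big)\|P_ox'\|^2=\lambda^{-2}\|P_ox'\|^2,$$

which is (1).

*The example.* Let $\xi_j=u/\sqrt p$ for $0\le j\le p-1$, and $\xi_j=0$ otherwise. Let $x(t)$ be the image of $z=(I-rJ)^{-1}\xi$. Its kept coordinates form $\xi$, which has norm 1 and does not depend on the program.

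*The full model.* Put $G=(1-r^p)/((1-r)\sqrt p)$. The recursion $z_j=rD_jO_jz_{j-1}+\xi_j$ gives $z_{p-1}=Gu$, and then

$$v^\top z_{p-1+K+i}=G\,r^{K+i}f(t),\qquad i=0,\dots,p-1 .$$

Let $w$ equal $v/\sqrt{2p}$ on both $s_j^+$ and $s_j^-$ for these last $p$ values of $j$, and zero elsewhere. Then $\|w\|=1$. Since $s_j^++s_j^-=2z_j$, we get $w^\top x(t)=\sqrt2\,G^2r^Kf(t)$. Using $r^p\le1/e$ and $p\le2/(1-r)$,

$$\sqrt2\,G^2\ge\frac{\sqrt2\,(1-1/e)^2}{2(1-r)}\ge\frac1{8\lambda}.$$

Scaling $w$ down gives the required $\alpha$. ∎

### Two facts used in the lower bounds

Write $[a]$ for $a$ clipped to $[-1,1]$.

**Lemma 1.** *Suppose $w^\top x=4\varepsilon f$, where $\|w\|\le1$ and $f=\pm1$, and $y$ is $f$ flipped independently with probability $1/4$. Every $g$ satisfying (2) has $\mathbb E\,y[g]\ge\varepsilon$ and $\mathbb E\,yg\ge\varepsilon$.*

*Proof.* Since $4\varepsilon\le1$, the hinge loss of $w$ is $1-4\varepsilon\,\mathbb E\,yf=1-2\varepsilon$. So the loss of $g$ is at most $1-\varepsilon$. The hinge loss is pointwise at least $1-y[g]$ and at least $1-yg$. ∎

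For $b\in\{\pm1\}^n$ and $T\subseteq[n]$, write $\chi_T(b)=\prod_{i\in T}b_i$.

**Lemma 2.** *Suppose that for each $T$ of size $K$ there is an instance as in Lemma 1 with $f=\chi_T(b)$, where $b$ is uniform and $(o,\bar x)$ is a function of $b$ that does not depend on $T$. An SQ learner that succeeds on all these instances has*

$$Q/\tau^2+1/\varepsilon^2\ge\tfrac23\tbinom nK .$$

*Proof.* Fix the learner's coins, and answer each query $\varphi$ as if $y$ were uniform and independent of $b$. Under $T$, the true expectation differs from this answer by $\frac12\mathbb E\,\psi\chi_T$, where $\psi=(\varphi(\cdot,1)-\varphi(\cdot,-1))/2$. By Parseval's identity, the answer is within tolerance for all but $1/\tau^2$ sets $T$. Likewise, the resulting output has $\mathbb E\,y[g]\ge\varepsilon$ for at most $1/\varepsilon^2$ sets $T$.

Consider the oracle that gives these answers whenever they are valid. By Lemma 1, the learner satisfies (2) for at most $Q/\tau^2+1/\varepsilon^2$ sets $T$. Averaging over the coins proves the claim. ∎

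### Proof of Corollary 1

Let $K=K^\star$ and assume without loss of generality that $\delta\le1$. Let $n$ be a power of two, and identify $[n]$ with $\mathbb F_2^{\log_2n}$. Let $H_{ab}=n^{-1/2}(-1)^{\langle a,b\rangle}$, which is symmetric and orthogonal. Let $D(c)$ be diagonal with entries $(-1)^{\langle a,c\rangle}$. Then $D(c)He_i=He_{i+c}$.

For $\sigma\in\{\pm1\}^n$, take the program

$$O_j=H\,\mathrm{diag}(\sigma)\,H,\qquad v=He_0 .$$

Encode the tuple $(i_1,\dots,i_K)$ by $u=He_{i_1}$ and $D_j=D(i_j+i_{j+1})$, with $i_{K+1}=0$. Since $D_jO_jHe_{i_j}=\sigma_{i_j}He_{i_{j+1}}$, the value of the program is

$$f_\sigma=\sigma_{i_1}\cdots\sigma_{i_K}.$$

Apply Proposition 1 with $\alpha=4\varepsilon$. This turns noisy XOR samples into $\lambda$-regular examples without knowledge of $\sigma$. Their dimension is $d_0=\Theta(n)$, and $\nu=d_0\le2k$ is valid.

To make the rank small relative to the dimension, replace each coordinate by $c$ copies scaled by $1/\sqrt c$, kept or removed together. This is an isometry that preserves regularity and $d\max_i\|P_Ee_i\|^2$. A polynomially large $c$ gives $k\le d^{0.01}$.

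Now run the supposed learner. Estimate $\mathbb E\,y[g]$ on $O(1/\varepsilon^2)$ fresh samples, and accept if the estimate exceeds $\varepsilon/2$. For XOR labels, the expectation is at least $\varepsilon$ with probability $2/3$, by Lemma 1. For uniform labels it is zero. The test thus has constant advantage. For large $n$ it uses at most $n^{K/2-\delta/2}$ samples, contradicting Hypothesis 1. ∎

### Proof of Corollary 2

Write $\phi(t)$ for the feature vector of the tuple $t$, which does not depend on $\sigma$. By Lemma 1, for every $\sigma$,

$$\varepsilon\le\tfrac12R\,\big\|\mathbb E_tf_\sigma(t)\phi(t)\big\| .$$

For two tuples $t,t'$, the average $\mathbb E_\sigma f_\sigma(t)f_\sigma(t')$ is 1 if their $2K$ indices can be matched into equal pairs, and is 0 otherwise. For independent uniform tuples, this event has probability at most $(2K)^Kn^{-K}$. Squaring the display and averaging over $\sigma$ gives $4\varepsilon^2\le R^2(2K)^Kn^{-K}$. Finally, $K=K^\star$ is fixed and $\nu=\Theta(n)$. ∎

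### Proof of Corollary 3

Let $K=K^\star$ and $T=\{i_1<\dots<i_K\}\subseteq[n]$. Use the construction of Proposition 1 with width one, $u=v=O_j=1$, $D_j=b_{i_j}$ and $\alpha=4\varepsilon$. Its value is $\chi_T(b)$, and its rank is $K+2p-1=O(K+1/\lambda)$.

To hide $T$, give the $j$th non-idle step $n$ pairs of coordinates. Pair $i_j$ holds the two features of that step, and all other pairs are identically zero on $E$. In pair $i$, keep the coordinate selected by $b_i$. Zero coordinates do not affect (1), and every kept value in these steps is zero. Thus $(o,\bar x)$ depends on $b$ but not on $T$. The dimension is $d=\Theta(n)$, so Lemma 2 gives the result. ∎

### Proof of Corollary 4

By the theorem of Barrington (1989), a function in $\mathrm{NC}^1$ is computed by a polynomially long sequence of instructions. Each reads one bit and applies one of two permutations of five elements. The product is the identity or the cycle $(1\,2\,3\,4\,5)$, according to the output. Apply this to the pseudorandom function $F$, viewed as a function of its key and its input.

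An instruction that reads a key bit is a fixed, hidden orthogonal matrix. Every permutation is a product of two involutions, so an instruction that reads an input bit $c\in\{0,1\}$ has the form $\iota_1^c\iota_2^c\pi$. The matrix of an involution is symmetric and orthogonal. Hence $\iota^c=O^\top DO$, where $O$ is fixed and the sign matrix $D$ is determined by $c$.

Start from $u=e_1$ and read the result with $(e_1-e_2)/\sqrt2$. Merge adjacent fixed matrices, absorbing the last one into $v$. This gives a program of width five and polynomial length $K$ with value $F/\sqrt2$, where $F=\pm1$. Its sign matrices do not depend on the key.

Take $\lambda=1/(24K)$. Then $r^K\ge1-2\lambda K=11/12$, so Proposition 1 allows $\alpha=\sqrt2$. Thus $w^\top x=F$, and the full model has zero loss on the labels $y=F$. A successful learner has $\mathbb E\,y[g]\ge3/4$. The test from Corollary 1 then distinguishes $F$ from random labels in polynomial time. ∎

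### Proof of Proposition 2

Choose constants $q\in\mathbb N$ and $0<\beta\le1/2$ with

$$2^{-q/2}+\sqrt2\,\beta\le\sqrt{1-\lambda^2}.$$

Let $n$ be large, $K=\lfloor\log_2n\rfloor$, and $T\subseteq[n]$ with $|T|=K$. For $i\in T$, let $\mathrm{pos}(i)\in[K]$ be its position in increasing order.

*The subspace.* Call $R\subseteq[n]$ *small* if $|R|<q$, and *large* if $R\subseteq T$ and $|R|\ge q$. There is a core feature $z_R$ for every small or large set.

For small $R$, the feature $z_R$ is itself a coordinate of $x$ that is always kept, and we set $c_R=1$. For large $R$, let $S(R)$ be its $q$ largest elements and set $c_R=\prod_{i\in S(R)}\beta^{\mathrm{pos}(i)}$. We include the $2^q$ coordinates

$$x_{R,a}=2^{-q/2}c_R\sum_{S\subseteq S(R)}\chi_S(a)\,z_{R\setminus S},\qquad a\in\{\pm1\}^{S(R)} .$$

On input $b\in\{\pm1\}^n$, remove only the coordinate with $a=b|_{S(R)}$ from each group.

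*Regularity.* Consider any $z$, and put $\zeta_R=c_Rz_R$. Write its image as $x'+x''$, where $x''$ collects the terms with $S\neq\emptyset$. By orthogonality of characters, $x'\perp x''$, $\|x'\|=\|\zeta\|$, and

$$\|x''\|^2=\sum_{R\text{ large}}\ \sum_{\emptyset\ne S\subseteq S(R)}\Big(\frac{c_R}{c_{R\setminus S}}\Big)^2\zeta_{R\setminus S}^2 .$$

Fix $R_0=R\setminus S$ and $j=|S|$. If $R_0$ is small, let $e=0$. Otherwise, let $e$ be the position of the $(q-j+1)$st largest element of $R_0$. In that case $S(R)$ is obtained from $S(R_0)$ by replacing $j$ elements of position at most $e$ with $S$. In both cases every element of $S$ has position greater than $e$, and

$$c_R/c_{R_0}\le\prod_{i\in S}\beta^{\mathrm{pos}(i)-e}.$$

Since $e$ depends only on $R_0$ and $j$, the total coefficient of $\zeta_{R_0}^2$ is at most

$$\sum_{j\ge1}\Big(\frac{\beta^2}{1-\beta^2}\Big)^j\le2\beta^2 .$$

The vector $x'$ is constant on each group, so its removed part has norm at most $2^{-q/2}\|\zeta\|$. Hence the removed part of $x'+x''$ has norm at most

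$$(2^{-q/2}+\sqrt2\beta)\|\zeta\|\le\sqrt{1-\lambda^2}\,\|x'+x''\|.$$

This is (1).

*The example.* Let $P\le n^q$ be the number of small sets, and take $z_R=\chi_R(b)/\sqrt P$. The small coordinates form a unit vector that does not depend on $T$. Moreover,

$$x_{R,a}=2^{-q/2}c_Rz_R\prod_{i\in S(R)}(1+a_ib_i),$$

which is zero on every kept coordinate. The unit vector $w$ with weight $2^{-q/2}$ on each $x_{T,a}$ gives $w^\top x=c_T\chi_T(b)/\sqrt P$. Here $c_T/\sqrt P\ge\beta^{qK}n^{-q/2}\ge4n^{-C}$ for a constant $C$ depending only on $\lambda$.

*Hiding $T$.* Reserve a coordinate for each triple $(I,S,a)$ with $I\subseteq[K]$, $S\subseteq[n]$, $|S|=q$ and $a\in\{\pm1\}^S$. Store $x_{R,a}$ at $(\mathrm{pos}(R),S(R),a)$, and make all other reserved coordinates identically zero. On input $b$, remove every triple $(I,S,b|_S)$. Now $(o,\bar x)$ does not depend on $T$.

At most $n^{q+2}$ coordinates are used. Given $d$, take $n=\lfloor d^{1/(q+2)}\rfloor$ and pad with zeros. Scale $w$ down so that $w^\top x=4d^{-C}\chi_T(b)$. Since $\binom nK=d^{\Omega(\log d)}$, Lemma 2 completes the proof. ∎

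### Proof of Proposition 3

We first construct the pair of matrices that the algorithm competes with.

**Lemma 3.** *For every $E$ and $\|w\|\le1$ there are matrices $V_+,V_-\succeq I$ with*

$$\operatorname{tr}(V_+-I)+\operatorname{tr}(V_--I)\le B(147\nu)^h$$

*such that every $\lambda$-regular example satisfies*

$$\Phi^\top V_\pm\Phi\le B,\qquad\big|\Phi^\top(V_+-V_-)\Phi-w^\top x\big|\le\varepsilon/2 .$$

*Proof.* Write $x=Uz$ and $\theta=U^\top w$, and let $u_i\in\mathbb R^k$ be the rows of $U$. Then $A=\sum_io_iu_iu_i^\top$ and $U^\top\bar x=Az$. Regularity gives $\lambda^2I\preceq A\preceq I$ and $\|z\|\le1/\lambda$.

*Approximation.* Let $T_j$ be the Chebyshev polynomials. The function $\mu(a)=(1+\lambda^2-2a)/(1-\lambda^2)$ maps $[\lambda^2,1]$ onto $[-1,1]$. With $\rho=(1-\lambda)/(1+\lambda)\le e^{-2\lambda}$, we have $\mu(0)=(\rho+\rho^{-1})/2$. Therefore

$$T_{2h}(\mu(0))\ge\tfrac12\rho^{-2h}\ge\frac2{\lambda\varepsilon}.$$

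Define a polynomial $\pi$ of degree $2h-1$ by

$$1-a\pi(a)=\frac{T_{2h}(\mu(a))}{T_{2h}(\mu(0))}.$$

On $[\lambda^2,1]$ it satisfies $|1-a\pi(a)|\le\lambda\varepsilon/2$ and $|\pi(a)|\le2/\lambda^2$. Hence

$$\big|\theta^\top\pi(A)U^\top\bar x-w^\top x\big|=\big|\theta^\top(\pi(A)A-I)z\big|\le\varepsilon/2. \tag{4}$$

*Factorization.* Expand $\pi=\sum_{j<2h}c_jT_j(\mu)$. Each coefficient is at most twice the supremum of $|\pi|$ on $[\lambda^2,1]$, so $|c_j|\le4/\lambda^2$. The identity $T_j=2T_{\lceil j/2\rceil}T_{\lfloor j/2\rfloor}-T_{j\bmod2}T_0$ then gives

$$\pi=\sum_l\omega_lT_{a_l}(\mu)T_{b_l}(\mu),\qquad a_l\le h,\quad b_l\le h-1,\quad\sum_l|\omega_l|\le\frac{24h}{\lambda^2}\le B-1 .$$

Let $M=\mu(A)$, and define the stacked vectors

$$F=\Big(\sqrt{|\omega_l|}\;T_{a_l}(M)\theta\Big)_l,\qquad
G=\Big(\operatorname{sign}(\omega_l)\sqrt{|\omega_l|}\;T_{b_l}(M)U^\top\bar x\Big)_l .$$

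Then $\langle F,G\rangle=\theta^\top\pi(A)U^\top\bar x$. Since $\|M\|\le1$, we have $\|F\|^2,\|G\|^2\le B-1$.

*Coefficients.* Write $M=\sum_{i=0}^d\tilde o_iM_i$, where

$$M_0=\frac{1+\lambda^2}{1-\lambda^2}I,\qquad M_i=-\frac{2\sqrt{d/\nu}}{1-\lambda^2}\,u_iu_i^\top .$$

Using $\lambda\le1/2$, $\|u_i\|^2\le\nu/d$ and $\sum_iu_iu_i^\top=I$, we get $\sum_iM_i^2\preceq(\frac{25}9+\frac{64}9)I\preceq10I$.

Suppose a vector equals $C\psi$ for a fixed matrix $C$ and a feature vector $\psi$. Then $MC\psi=C'(\tilde o\otimes\psi)$, where $C'=[M_0C,\dots,M_dC]$ has $\|C'\|_F\le\sqrt{10}\|C\|_F$. Because $\tilde o_0=1$, the vector $C\psi$ is also linear in $\tilde o\otimes\psi$, with the same Frobenius norm. By the recurrence $T_{j+1}=2MT_j-T_{j-1}$ and induction, $T_j(M)C\psi$ is linear in $\tilde o^{\otimes j}\otimes\psi$ with Frobenius norm at most $7^j\|C\|_F$.

Apply this to $\theta\cdot1$ and to $(U^\top/\sqrt\nu)(\sqrt\nu\,\bar x)$. Both coefficient matrices have Frobenius norm at most 1, as $k\le\nu$. We obtain $F=C_F\Phi$ and $G=C_G\Phi$, where $C_F,C_G$ do not depend on the example and

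$$\|C_F\|_F^2,\ \|C_G\|_F^2\le B\cdot49^h(1+2\nu)^h\le B(147\nu)^h .$$

Set $V_\pm=I+\frac14(C_F\pm C_G)^\top(C_F\pm C_G)$. The sum of the two traces is $\frac12(\|C_F\|_F^2+\|C_G\|_F^2)$, as required. Also

$$\Phi^\top V_\pm\Phi=\|\Phi\|^2+\tfrac14\|F\pm G\|^2\le B,\qquad\Phi^\top(V_+-V_-)\Phi=\langle F,G\rangle .$$

The last claim now follows from (4). ∎

*Regret.* For positive definite $N\times N$ matrices, let

$$\Delta(V,W)=\operatorname{tr}(VW^{-1})-\ln\det(VW^{-1})-N\ge0 .$$

We track $\Psi=\Delta(V_+,W_+)+\Delta(V_-,W_-)$. Since $V_\pm\succeq I$, Lemma 3 shows that initially $\Psi\le B(147\nu)^h$.

Let $q=\Phi^\top W\Phi$ and $q^\star=\Phi^\top V\Phi\le B$. Suppose we add $c\,\Phi\Phi^\top$ to $W^{-1}$, where $1+cq>0$. Then $W$ stays positive definite, $q$ becomes $q/(1+cq)$, and $\Delta(V,W)$ changes by exactly

$$cq^\star-\ln(1+cq). \tag{5}$$

In a cap step, $c=1/B-1/q>0$. So (5) is at most $1-B/q-\ln(q/B)\le0$.

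In an update step, $c=\pm\eta\gamma$ and $|cq|\le\eta B\le1/2$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, (5) is at most $c(q^\star-q)+\eta^2B^2$.

Put $y^\star=\Phi^\top(V_+-V_-)\Phi$. Adding the two signs and using convexity of the loss, the change of $\Psi$ in one round is at most

$$-\eta\gamma(\hat y-y^\star)+2\eta^2B^2\le-\eta\big[\ell(\hat y,y)-\ell(y^\star,y)\big]+2\eta^2B^2 .$$

Summing over the rounds and using $\Psi\ge0$ gives

$$\sum_t\big[\ell(\hat y_t,y_t)-\ell(y_t^\star,y_t)\big]\le\frac{B(147\nu)^h}{\eta}+2\eta B^2m=\frac{8B^3(147\nu)^h}{\varepsilon}+\frac{\varepsilon m}4 .$$

By Lemma 3, replacing $y_t^\star$ with $w^\top x_t$ costs at most $\varepsilon m/2$. This proves the regret bound.

*Running time.* By the Sherman–Morrison formula, each $W_\pm$ has the form $I+\sum_{s,s'\le t}C_{ss'}\Phi_s\Phi_{s'}^\top$. Its coefficients can be updated in $O(t^2)$ arithmetic operations from the inner products

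$$\langle\Phi,\Phi'\rangle=(1+2\nu)^{-h}\,\langle\tilde o,\tilde o'\rangle^{h-1}\big(\langle\tilde o,\tilde o'\rangle+\nu\langle\bar x,\bar x'\rangle\big).$$

Each of these takes $O(d+h)$ operations.

*Independent examples.* Before round $t$, the algorithm defines the predictor

$$g_t=\min(\Phi^\top W_+\Phi,B)-\min(\Phi^\top W_-\Phi,B).$$

Let $w$ attain the minimum in (2). The $t$th term of the regret has absolute value at most $B+1/\lambda\le2B$, and its conditional expectation is the excess risk of $g_t$. By Azuma's inequality, with probability at least $2/3$ the average of these excess risks is at most

$$\frac34\varepsilon+\frac{8B^3(147\nu)^h}{\varepsilon m}+O\Big(\frac B{\sqrt m}\Big).$$

By convexity, the same bound holds for the excess risk of $\frac1m\sum_tg_t$. It is at most $\varepsilon$ for the stated $m$. ∎
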